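\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KU}{\widehat K_0^{\,U}}
\DeclareMathOperator{\dist}{dist}

\title{The Size of Zero-Effect Regions:\\
A Short Proof of the Near-Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effective treatment can still do nothing in part of the covariate
space. Li and Zhang (2026) constructed a randomization-based upper
confidence bound for the size of the largest such region, and proved
that its excess over the true size is minimax optimal up to a
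logarithmic factor. We give a shorter proof of both halves of this
result. For the upper bound, we compare the observed assignment with
one simulated assignment. The difference of the two statistics is
affine in the value used to centre the outcomes, so it suffices to
examine two fixed values. For the lower bound, we use a mixture whose
likelihood ratio is a product. The proofs also weaken the hypotheses.
In particular, the rate holds at level $\alpha$ with any number
$M\ge1/\alpha-1$ of Monte Carlo draws, whatever the sample size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When an experiment shows that a treatment works, it is natural to ask
whether some sizeable group of similar units was nevertheless
untouched. \citet{lizhang2026} make this question precise through
$K_0$, the size of the largest nearest-neighbour region in which all
individual effects vanish. They run a randomization test in every
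region and report the size $\KU$ of the largest region that is not
rejected. Their main result, the pair of theorems in their Section~5.2,
concerns the accuracy of this confidence bound. For an exponent
$\gamma$ describing how effects accumulate in regions larger than
$K_0$, the excess $(\KU-K_0)/n$ is at most of order
$(\log n/n)^{1/(2\gamma)}$, and no valid bound improves uniformly on
$n^{-1/(2\gamma)}$.

The only earlier proof we know is theirs. It treats the observed
statistic and its randomization distribution separately, as is common
in the power analysis of permutation tests \citep{kim2022}. Another
line of work starts from the probability that one reference statistic
exceeds the observed one. This is the expected $p$-value of
\citet{dempster1965} and \citet{sackrowitz1999}, and
\citet{berrett2021} convert it into a power bound by Markov's
inequality. For independence and two-sample tests, consistency and
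power guarantees are known with only $M\ge1/\alpha-1$ draws
\citep{rindt2020,domingo2025}. Lower bounds based on independent sparse
mixtures are standard in signal detection
\citep{ingster1997,donoho2004}, and \citet{cai2007} study confidence
bounds for the non-null fraction in that model. We borrow the Markov
step and the independent mixture from this literature.

\textbf{Contributions.}
We prove both theorems of \citet{lizhang2026} in full, including the
finite-sample dependence of the upper bound on $K_0$. None of their
results is assumed.

Their proof of the upper bound expands the observed statistic and
establishes five simultaneous concentration bounds. It then computes
the randomization variance, bounds the exact $p$-value by Chebyshev's
inequality, and reaches the Monte Carlo $p$-value through a binomial
Chernoff bound. We replace these stages with one observation. After the
Markov step, only the sign of
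\begin{equation}
G(y):=\sum_{j\in B}(Z_j-Z_j')(Y_j-y)
\label{eq:G}
\end{equation}
at the mean outcome $y=\bar Y_B$ matters. Here $B$ is the tested
region, $Z$ is the observed assignment and $Z'$ is one simulated
assignment. Since $G$ is affine, it is positive on an interval once it
is positive at the two endpoints. At a fixed endpoint, each summand
involves a single unit, and its mean does not depend on $y$. One
application of Hoeffding's lemma therefore handles the baseline
outcomes, the effects and both assignments together.

Their proof of the lower bound hides a fixed number of affected units
in a block. It verifies the geometric assumption in five cases, and
bounds the overlap of two random subsets through its binomial moments.
We hide the units independently, so no overlap arises. We also widen
the gap between the two unaffected blocks, after which one argument
verifies the assumption for all the models.

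Three devices are kept from \citet{lizhang2026}: viewing complete
randomization as conditioned Bernoulli sampling, taking a union bound
over regions, and building the lower bound from two unaffected blocks
of slightly different lengths. Section~\ref{sec:method} recalls their
procedure, Section~\ref{sec:theory} states the results, and
Appendix~\ref{app:proofs} contains all proofs.

\section{From local tests to a confidence bound}
\label{sec:method}

The units are indexed by $[n]=\{1,\dots,n\}$. Unit $j$ has covariates
$X_j$, potential outcomes $Y_j(0)$ and $Y_j(1)$, and effect
$\tau_j=Y_j(1)-Y_j(0)$. Independently of these, the assignment
$Z\in\{0,1\}^n$ is uniform over vectors with $n_1$ ones. We observe
$Y_j=Y_j(Z_j)$ and write $\pi=n_1/n$. All probabilities are conditional
on the covariates.

Let $v_j\in[0,1]^d$ collect the ranks of unit $j$ in $d$ chosen
covariates, divided by $n$. The neighbourhood $N_i^{(k)}$ consists of
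the $k$ units $j$ with the smallest values of $\|v_j-v_i\|_2$, under a
fixed rule for ties. The family $\mathcal N=\{N_i^{(k)}:i,k\in[n]\}$
has at most $n^2$ members. With $\max\emptyset=0$, the target is
\[
K_0:=\max\{|B|:B\in\mathcal N,\ \tau_j=0\text{ for all }j\in B\}.
\]

Let $Z^{(1)},\dots,Z^{(M)}$ be copies of $Z$, independent of each other
and of the experiment. For a nonempty $B\subseteq[n]$ with mean
observed outcome $\bar Y_B$, the local statistic and $p$-value are
\[
T_B(z):=\sum_{j\in B}(z_j-\pi)(Y_j-\bar Y_B),
\qquad
\tilde p_B:=\frac{1+\sum_{r=1}^M\one\{T_B(Z^{(r)})\ge T_B(Z)\}}{M+1}.
\]
At level $\alpha\in(0,1)$, the bound of \citet{lizhang2026} is
\[
\KU:=\max\{|B|:B\in\mathcal N,\ \tilde p_B>\alpha\}.
\]

\section{Theory}
\label{sec:theory}

\subsection{Setup}

Coverage follows from the design alone. We include it for completeness,
with the usual rank argument as its proof.

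\begin{theorem}[Validity]
\label{thm:validity}
For all $d,M\ge1$, conditional on the potential outcomes,
$\KU\ge K_0$ with probability at least $1-\alpha$.
\end{theorem}

For the remaining results, let $\pi\in[\pi_{\min},1-\pi_{\min}]$ with
$\pi_{\min}>0$ fixed, and put $\kappa:=\pi_{\min}(1-\pi_{\min})$. The
two assumptions below are those of \citet{lizhang2026}.

\begin{assumption}[Outcome model]
\label{ass:model}
The outcomes are $Y_j(z)=\mu_j+z\tau_j+\epsilon_j$, where
$\mu_j=\mu_0(X_j)$ and $\tau_j=\tau(X_j)$ satisfy
$|\mu_j|\le\mu_{\max}$ and $|\tau_j|\le\tau_{\max}$. The errors are
independent of one another and of the assignment, have mean zero, and
satisfy $\E e^{t\epsilon_j}\le e^{\sigma^2t^2/2}$ for all real $t$.
\end{assumption}

\begin{assumption}[Geometry]
\label{ass:geometry}
There are a nonempty closed set $\mathcal Z_0\subseteq[0,1]^d$ and
constants $\lambda_\tau,a,c>0$, $\beta\ge0$, $\nu\ge1$ with the
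following properties.
\begin{enumerate}
\item[(i)] If $v_j\in\mathcal Z_0$, then $\tau_j=0$. Otherwise
$\tau_j\ge\lambda_\tau\dist(v_j,\mathcal Z_0)^\beta$.
\item[(ii)] If $B\in\mathcal N$ and $u:=(|B|-K_0)/n>0$, then at least
$cnu^\nu$ units $j\in B$ satisfy $\dist(v_j,\mathcal Z_0)\ge au$ (when
$\beta>0$) or $\tau_j\ne0$ (when $\beta=0$).
\end{enumerate}
\end{assumption}

Write
\[
s_Y:=\sigma+\mu_{\max}+\tau_{\max},\qquad
\lambda:=\lambda_\tau ca^\beta,\qquad
\gamma:=\nu+\beta\ge1,\qquad
A_B:=\sum_{j\in B}\tau_j.
\]
Under Assumption~\ref{ass:geometry}, no effect is negative, and each
unit counted in (ii) has effect at least $\lambda_\tau(au)^\beta$.
Hence
\begin{equation}
A_B\ge\lambda n\left(\frac{|B|-K_0}{n}\right)^\gamma
\qquad\text{for all }B\in\mathcal N\text{ with }|B|>K_0.
\label{eq:growth}
\end{equation}

\subsection{Power analysis}

The upper bound rests on an inequality for a single test.

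\begin{proposition}[Local power]
\label{prop:local}
Let Assumption~\ref{ass:model} hold and let $M\ge1/\alpha-1$. For every
fixed $B\subseteq[n]$ with $A_B>0$,
\[
\P\{\tilde p_B>\alpha\}\le\frac{32n^2}{\alpha}\,e^{-w_B},
\qquad
w_B:=\frac{\kappa^2A_B^2}{8s_Y^2|B|}.
\]
\end{proposition}

A union bound and \eqref{eq:growth} turn this into the rate.

\begin{theorem}[Upper bound]
\label{thm:upper}
Let Assumptions~\ref{ass:model} and~\ref{ass:geometry} hold and let
$M\ge1/\alpha-1$. For $\zeta\in(0,1)$, put
$L_n(\zeta):=\log(32n^3/\zeta)$. With probability at least $1-\zeta$,
\begin{equation}
\frac{\KU-K_0}{n}\le
C\left\{
\left(\frac{s_Y^2K_0L_n(\zeta)}{\lambda^2n^2}\right)^{1/(2\gamma)}
+\left(\frac{s_Y^2L_n(\zeta)}{\lambda^2n}\right)^{1/(2\gamma-1)}
\right\},
\label{eq:upper}
\end{equation}
where $C:=16\{2+\log(1/\alpha)\}/\kappa^2$. When $\alpha$, $\zeta$,
$s_Y/\lambda$ and $\gamma$ are fixed, the right side is
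$O\{(\log n/n)^{1/(2\gamma)}\}$.
\end{theorem}

\citet{lizhang2026} state this bound with an additional term $1/n$ and
under the stronger condition $M\ge(12/\alpha)\log(2n^2/\zeta)$. The
condition $M\ge1/\alpha-1$ cannot be relaxed: if it fails, every
$p$-value is at least $1/(M+1)>\alpha$, and $\KU=n$.

The lower bound is stated in their Gaussian submodel. Fix $d\ge1$,
$\sigma>0$ and $\gamma\ge1$, and take
\begin{equation}
v_j=(j/n,\dots,j/n),\qquad
Y_j=Z_j\tau_j+\epsilon_j,\qquad
\epsilon_j\overset{\mathrm{iid}}{\sim}N(0,\sigma^2).
\label{eq:gaussian}
\end{equation}
Let $\mathcal F_n(\lambda,\gamma)$ be the set of
$\tau\in[0,\tau_{\max}]^n$ for which Assumption~\ref{ass:geometry}
holds with $\lambda_\tau ca^\beta=\lambda$ and $\nu+\beta=\gamma$. A
confidence bound may use extra randomness whose law given the data is
free of $\tau$. The law $\P_\tau$ covers both the data and this
randomness.

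\begin{theorem}[Lower bound]
\label{thm:lower}
Let $0<\lambda\le\tau_{\max}/2$, and let $\alpha,\zeta\in(0,1)$ satisfy
$\alpha+\zeta<1$. There are $c_*>0$ and $n_0$, depending only on
$\alpha,\zeta,\gamma$ and $\tau_{\max}/\sigma$, such that the following
holds for $n\ge n_0$. If $\P_\tau\{U\ge K_0(\tau)\}\ge1-\alpha$ for all
$\tau\in\mathcal F_n(\lambda,\gamma)$, then
\[
\P_\tau\left\{\frac{U-K_0(\tau)}{n}\ge c_*n^{-1/(2\gamma)}\right\}>\zeta
\qquad\text{for some }\tau\in\mathcal F_n(\lambda,\gamma).
\]
\end{theorem}

This contains the original statement, which assumes
$\lambda\le\tau_{\max}/(16\gamma)$. Theorems~\ref{thm:validity}
and~\ref{thm:upper} apply uniformly over
$\mathcal F_n(\lambda,\gamma)$, so the excess of $\KU$ is minimax
optimal up to the factor $(\log n)^{1/(2\gamma)}$.

\section{Discussion}
\label{sec:discussion}

The original argument needs $M$ to grow with $n$ because it bounds each
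exact $p$-value only by $\alpha/4$. The simulation must then supply a
failure probability small enough for the union bound. In
Proposition~\ref{prop:local}, the treatment effects supply it. At
$\alpha=0.05$, nineteen draws thus attain the rate, although more draws
may still improve the bound in practice.

The proof of Theorem~\ref{thm:upper} uses the regions only through
their number and \eqref{eq:growth}. Up to the constant, it applies to
any family of polynomially many regions satisfying that inequality. We
have not addressed the logarithmic gap between the two bounds.

\appendix

\section{Technical proofs}
\label{app:proofs}

\subsection{Validity}

\begin{proof}[Proof of Theorem~\ref{thm:validity}]
We may assume $K_0\ge1$. Fix $B\in\mathcal N$ of size $K_0$ on which
all effects vanish. The outcomes in $B$ do not depend on
$Z^{(0)}:=Z$, so the statistics $T_B(Z^{(r)})$, $0\le r\le M$, are
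i.i.d.\ given the potential outcomes. Let $R_r$ count those that are at
least $T_B(Z^{(r)})$. At most $\alpha(M+1)$ indices satisfy
$R_r\le\alpha(M+1)$, since the one with the smallest statistic counts
them all. By symmetry, $\tilde p_B=R_0/(M+1)$ is at most $\alpha$ with
probability at most $\alpha$. Outside this event, $\KU\ge|B|=K_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\paragraph{Notation.}
Put $k=|B|$ and $Z'=Z^{(1)}$. With $G$ as in \eqref{eq:G}, we have
$T_B(Z)-T_B(Z')=G(\bar Y_B)$. We use the lemma of
\citet{hoeffding1963}: if $|V|\le H$, then
$\E e^{t(V-\E V)}\le e^{H^2t^2/2}$ for all real $t$.

\begin{proof}
\textbf{1. One simulated assignment.}
Since $\alpha(M+1)\ge1$, the integer $q=\lfloor\alpha(M+1)\rfloor$ is
at least $\alpha(M+1)/2$. If $\tilde p_B>\alpha$, then at least $q$
draws satisfy $T_B(Z^{(r)})\ge T_B(Z)$. Markov's inequality gives
\[
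\P\{\tilde p_B>\alpha\}
\le\frac Mq\,\P\{G(\bar Y_B)\le0\}
\le\frac2\alpha\,\P\{G(\bar Y_B)\le0\}.
\]
Let $\Q$ be the law of the same outcome model when all entries of $Z$
and $Z'$ are independent $\operatorname{Bernoulli}(\pi)$ variables.
Conditioning $\Q$ on $\sum_{j=1}^nZ_j=\sum_{j=1}^nZ_j'=n_1$ recovers
$\P$. This event has $\Q$-probability at least
$(n+1)^{-2}\ge1/(4n^2)$, because $n_1=n\pi$ is a mode of the
$\operatorname{Binomial}(n,\pi)$ law. Thus $\P\le4n^2\Q$, and it
remains to show that $\Q\{G(\bar Y_B)\le0\}\le4e^{-w_B}$.

\medskip\noindent
\textbf{2. Two fixed centring values.}
We have $|\bar Y_B|\le s_Y$ unless
$|\sum_{j\in B}\epsilon_j|>k\sigma$, which has probability at most
$2e^{-k/2}$ by the sub-Gaussian tail bound. An affine function that is
nonpositive somewhere in $[-s_Y,s_Y]$ is nonpositive at an endpoint.
Therefore
\begin{equation}
\Q\{G(\bar Y_B)\le0\}
\le2e^{-k/2}+\Q\{G(s_Y)\le0\}+\Q\{G(-s_Y)\le0\}.
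\label{eq:endpoints}
\end{equation}
The first term is at most $2e^{-w_B}$, since $\kappa A_B\le ks_Y$.

\medskip\noindent
\textbf{3. An independent sum.}
Fix $y=\pm s_Y$. Under $\Q$, the summands of $G(y)$ are independent.
The $j$th is $V_j+(Z_j-Z_j')\epsilon_j$, where
\[
V_j:=(Z_j-Z_j')(\mu_j+Z_j\tau_j-y),\qquad
\E_\Q V_j=\pi(1-\pi)\tau_j,\qquad
|V_j|\le2s_Y-\sigma.
\]
Integrate over $\epsilon_j$ first, using $|Z_j-Z_j'|\le1$, and then
apply Hoeffding's lemma to $V_j$. As $\pi(1-\pi)\ge\kappa$ and
$\sigma^2+(2s_Y-\sigma)^2\le4s_Y^2$, for $t>0$ we obtain
\[
\Q\{G(y)\le0\}\le\E_\Q e^{-tG(y)}
\le\exp\bigl(-t\kappa A_B+2ks_Y^2t^2\bigr).
\]
At $t=\kappa A_B/(4ks_Y^2)$ the right side equals $e^{-w_B}$. Hence
\eqref{eq:endpoints} is at most $4e^{-w_B}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $x=\log\{32n^4/(\alpha\zeta)\}$, so that
$x\le\{2+\log(1/\alpha)\}L_n(\zeta)$. Apply
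Proposition~\ref{prop:local} to the at most $n^2$ regions
$B\in\mathcal N$ with $|B|>K_0$ and $w_B\ge x$. With probability at
least $1-\zeta$, all of them are rejected.

On this event, suppose $u:=(\KU-K_0)/n>0$, as otherwise
\eqref{eq:upper} is trivial. Some region $B$ of size $K_0+nu$ is not
rejected, so $w_B<x$. By \eqref{eq:growth},
\[
\lambda^2n^2u^{2\gamma}\le A_B^2
\le\frac{8s_Y^2x}{\kappa^2}(K_0+nu)
\le Cs_Y^2L_n(\zeta)\max\{K_0,nu\}.
\]
According to which term attains the maximum,
\[
u^{2\gamma}\le\frac{Cs_Y^2K_0L_n(\zeta)}{\lambda^2n^2}
\qquad\text{or}\qquad
u^{2\gamma-1}\le\frac{Cs_Y^2L_n(\zeta)}{\lambda^2n}.
\]
Either inequality gives \eqref{eq:upper}, because $C\ge1$ and
$\gamma\ge1$. The last assertion follows from $K_0\le n$ and
$1/(2\gamma-1)>1/(2\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Setup.}
Put $\Delta=\tau_{\max}$, $b=\Delta^2/\sigma^2$ and
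$\eta=(1-\alpha-\zeta)/2$. Define $\delta\in(0,1)$ by
$\delta^2e^b=\log(1+\eta^2)$, and let
\[
\rho=\delta/\sqrt n,\qquad
m=\lfloor n/5\rfloor,\qquad
h=\lfloor n\rho^{1/\gamma}/6\rfloor.
\]
Since $h\to\infty$ and $h/n\to0$, we may assume $1\le h\le m/2$. Then
$h/n\ge c_*n^{-1/(2\gamma)}$ with $c_*=\delta^{1/\gamma}/12$. In the
design \eqref{eq:gaussian}, distances are proportional to $|i-j|$, so
every neighbourhood is an interval of $[n]$.

\begin{proof}
\textbf{1. The models.}
Consider the two end blocks
\[
B_1=N_1^{(m+h)}=\{1,\dots,m+h\},\qquad
B_2=N_n^{(m)}=\{n-m+1,\dots,n\}.
\]
The gap $D$ between them has $n-2m-h\ge n/2$ units. For a subset $S$ of
$J:=\{h+1,\dots,m\}$, let $\tau^S_j=\Delta\one\{j\in D\cup S\}$, and
write $\P_S$ for its law. Any interval inside $B_1$ with more than $m$
units contains $J$. Consequently,
\[
K_0(\tau^\emptyset)=m+h,\qquad
K_0(\tau^S)=m\quad\text{for }S\ne\emptyset.
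\]

\medskip\noindent
\textbf{2. Membership in the class.}
Call $S$ \emph{large} if $|S|\ge n\rho/6$. We claim that
$\tau^S\in\mathcal F_n(\lambda,\gamma)$ if $S$ is empty or large. Take
$\mathcal Z_0=\{v_j:\tau_j^S=0\}$, $\beta=0$, $\nu=\gamma$, $a=1$,
$\lambda_\tau=\Delta$ and $c=\lambda/\Delta\le1/2$. Part~(i) of
Assumption~\ref{ass:geometry} is immediate. For part~(ii), it suffices
that an interval $I$ of length $K_0+t$, with $t\ge1$, contain at least
$(n/2)(t/n)^\gamma$ affected units.

This number is at most $t/2$, so suppose $I$ has fewer than $t/2$
affected units. Then $I$ cannot contain $D$, and it meets at most one
end block. It has more than $K_0+t/2$ unaffected units, too many for
$B_2$, so
\[
K_0+t/2<|I\cap B_1|\le m+h.
\]
This forces $K_0=m$, so that $S$ is large. It also gives $t<2h$ and
$I\supseteq J\supseteq S$. The claim follows from
\[
\frac n2\left(\frac tn\right)^\gamma
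\le\frac n2\left(\frac{2h}n\right)^\gamma
\le\frac{n\rho}{2\cdot3^\gamma}\le|S|.
\]

\medskip\noindent
\textbf{3. A product mixture.}
Let $S$ contain each unit of $J$ independently with probability $\rho$.
With $\Lambda_j=\exp\{Z_j(\Delta Y_j-\Delta^2/2)/\sigma^2\}$, we have
$d\P_S/d\P_\emptyset=\prod_{j\in S}\Lambda_j$. Its average over $S$ is
\[
\bar\Lambda=\prod_{j\in J}\{1+\rho(\Lambda_j-1)\}.
\]
Under $\P_\emptyset$ and given $Z$, the $\Lambda_j$ are independent,
with mean one and variance $e^{bZ_j}-1\le e^b$. Hence
\[
\E_\emptyset(\bar\Lambda-1)^2\le(1+\rho^2e^b)^n-1
\le\exp(\delta^2e^b)-1=\eta^2.
\]
Coverage at $\tau^\emptyset$ and the Cauchy--Schwarz inequality now give
\[
\E_S\bigl[\P_S\{U\ge m+h\}\bigr]
\ge\P_\emptyset\{U\ge m+h\}-\E_\emptyset|\bar\Lambda-1|
\ge1-\alpha-\eta=\zeta+\eta,
\]
where $\E_S$ averages over $S$. The count $|S|$ is binomial with mean
$(m-h)\rho\sim n\rho/5\to\infty$. By Chebyshev's inequality, $S$ fails
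to be large with probability less than $\eta$ once $n\ge n_0$. Some
large $S$ must therefore satisfy $\P_S\{U\ge m+h\}>\zeta$. For this
$S$, we have $\tau^S\in\mathcal F_n(\lambda,\gamma)$ and
$K_0(\tau^S)=m$. Since $h/n\ge c_*n^{-1/(2\gamma)}$, the theorem
follows.
\end{proof}

\end{document}
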